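\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\renewcommand{\P}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Med}{Med}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\pr}[1]{\left(#1\right)}
\newcommand{\br}[1]{\left[#1\right]}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Vwis}{V^{\mathrm{wis}}}

\title{Studentized Efron-Stein Inequalities for Reversible Markov Chains}
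\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that the displacement of an arbitrary function along a stationary reversible Markov chain, divided by the square root of the sum of its \emph{observed} squared increments, has a Gaussian tail: it exceeds $t\ge1$ with probability at most $Ct^4e^{-t^2/2}$, where $C$ is a universal constant. Nothing is assumed about moments, mixing, or the scale of the increments. The exponent is optimal, and the same bound holds for every antisymmetric additive functional. Thus Efron's inequality for Student's statistic extends from symmetric i.i.d.\ sums to all reversible chains, although for martingales the law of the iterated logarithm rules out any bound of this kind. We deduce an exponential Efron-Stein inequality which needs no moments and allows dependent data. For independent data we also remove the free parameter and the logarithmic factor from the semi-empirical inequality of Kuzborskij and Szepesv\'ari. All three inequalities have PAC-Bayesian versions. Applications include Markov chain significance tests with exponentially small $p$-values, confidence intervals for a trend under arbitrarily persistent noise, and tuning-free bounds for weighted importance sampling.
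\end{abstract}

\section{Introduction}
Let $S=(X_1,\dots,X_n)$ have independent coordinates, let $f$ be a real function of $S$, and put $\Delta=f(S)-\E[f(S)]$. Writing $S^{(k)}$ for the sample in which $X_k$ is exchanged for an independent copy $X_k'$, the inequality of \citet{ES81} and \citet{Steele86} reads
\[
  \E[\Delta^2]\le \frac12\,\E\br{\sum_{k=1}^n \big(f(S)-f(S^{(k)})\big)^2}.
\]
It compares a total change with a sum of squared one-step changes, in expectation. This paper asks when such a comparison holds between the random quantities themselves, that is, when their \emph{ratio} has Gaussian tails.

The model answer is due to \citet{Efron69}. If $d_1,\dots,d_m$ are independent and symmetric, then
\begin{equation}\label{eq:efron}
  \P\pr{\Big|\sum_{k=1}^m d_k\Big|>t\,\sqrt{\sum_{k=1}^m d_k^2}}\le 2e^{-t^2/2},\qquad t\ge0 .
\end{equation}
The bound needs no moments, has no tuning parameter, and its normalization is observed. We call inequalities that normalize by a random variance proxy alone \emph{Studentized}. The proof of \eqref{eq:efron} conditions on $|d_1|,\dots,|d_m|$ and uses that the signs remain independent. This breaks down once the size of an increment can depend on earlier signs, as it does for the successive changes of a nonlinear function.

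For nonlinear functions, the exponential Efron-Stein inequality of \citet{BLM03} requires the moment-generating function of a variance proxy. \citet{KS19} avoided this by using the semi-empirical proxy
\begin{equation}\label{eq:V}
  V=\sum_{k=1}^n \E\br{\big(f(S)-f(S^{(k)})\big)^2\,\middle|\,X_1,\dots,X_k}.
\end{equation}
They showed that for $x\ge2$ and any $y>0$ chosen in advance,
\begin{equation}\label{eq:KS}
  \P\pr{|\Delta|\le\sqrt{2(V+y)\big(1+\tfrac12\ln(1+V/y)\big)\,x}}\ge1-e^{-x},
\end{equation}
and they gave a variant which normalizes by $V+\E[V]$. Neither bound is Studentized. The first needs a guess $y$ of the scale of $V$. The second involves $\E[V]$, which for heavy-tailed data can be much larger than a typical value of $V$.

This limitation is inherent in the method. The proof of \eqref{eq:KS} shows that $(A,B)=(\Delta,\sqrt V)$ is a \emph{canonical pair} \citep{PKL04}, which means that
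\begin{equation}\label{eq:canonical}
  \E\br{\exp\pr{\lambda A-\tfrac{\lambda^2}{2}B^2}}\le1\qquad\text{for all }\lambda\in\R .
\end{equation}
Condition \eqref{eq:canonical} implies no nontrivial tail bound for $A/B$. Indeed, stop a simple random walk at the first time $k\ge1$ at which it is at least $t\sqrt k$, or at time $m$ if that comes first. Its position and the square root of its number of steps form a canonical pair. By the law of the iterated logarithm, their ratio is at least $t$ with probability tending to one as $m\to\infty$. So \eqref{eq:efron} fails completely even for martingales with conditionally symmetric increments in $\{-1,0,1\}$.

\subsection{Our Contribution}
\paragraph{Efron's Inequality for Reversible Chains.}
Repeatedly resampling a random coordinate of $S$ is a stationary reversible Markov chain. We show that this property alone is enough for a Studentized inequality. Let $S_0,S_1,\dots$ be \emph{any} stationary reversible Markov chain and let $f$ be \emph{any} measurable function. Our main result (Theorem~\ref{thm:main}) states that for all $m\ge1$ and $t\ge1$,
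\begin{equation}\label{eq:intro_main}
  \P\pr{|f(S_m)-f(S_0)|>t\,\sqrt{\sum_{k=1}^m\big(f(S_k)-f(S_{k-1})\big)^2}}\le Ct^4e^{-t^2/2}.
\end{equation}
The chain may be periodic, reducible or arbitrarily slow, and the increments may range over arbitrarily many orders of magnitude. The increments $f(S_k)-f(S_{k-1})$ can be replaced by $\omega(S_{k-1},S_k)$ for any antisymmetric $\omega$, which includes symmetric i.i.d.\ sums. They can also be vectors, with no dependence on the dimension. The exponent is that of \eqref{eq:efron} and cannot be improved. We do not know whether the polynomial factor is necessary.

If the number of steps is an independent geometric variable $N$, we obtain sharp constants as well. For instance,
\[
  \E\br{\frac{\big(f(S_N)-f(S_0)\big)^2}{\sum_{k=1}^N\big(f(S_k)-f(S_{k-1})\big)^2}}\le1 ,
\]
which is an Efron-Stein inequality with the ratio inside the expectation.

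\paragraph{Studentized Efron-Stein Inequalities.}
Suppose that the law of $S$ has a reversible sampler which contracts relative entropy. This covers all product measures, and also dependent models such as high-temperature spin systems and random bases of a matroid. We deduce (Theorem~\ref{thm:dependent}) that for every $f$ and $x\ge1$,
\[
  \P\pr{|f(S)-\Med f|>27\sqrt{x\,\bar V(S)}}\le2e^{-x}.
\]
Here $\bar V(S)$ is the conditional $0.9$-quantile, given $S$, of the discounted sum of squared changes of $f$ along the sampler. The quantile level does not depend on $x$, and $f(S)$ need not be integrable.

For independent coordinates and the proxy \eqref{eq:V}, a separate and more elementary argument (Theorem~\ref{thm:independent}) gives, for $t\ge1$,
\[
  \P\pr{\Var f(S)>t^2V}\le5e^{-t^2/8},\qquad \P\pr{|\Delta|>t\sqrt V}\le17t^3e^{-t^2/2}.
\]
The first bound is a high-probability form of the Efron-Stein inequality itself. The second shows that $y$, the term $\ln(1+V/y)$ and $\E[V]$ can all be dispensed with.

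\paragraph{PAC-Bayesian Studentized Inequalities.}
Each of these inequalities extends to a class $(f_\theta)_{\theta\in\Theta}$ (Theorem~\ref{thm:pacbayes}). For example, given a prior $p^0$, with probability at least $1-e^{-x}$ every posterior $p$ satisfies
\[
  \int\frac{\Delta_\theta^2}{V_\theta}\,p(\diff\theta)\le 2L+8\ln(1+L)+C,\qquad L=\KL(p\,\|\,p^0)+x .
\]
Every function in the class is measured on its own random scale.

\subsection{Applications}
Precise statements and proofs for this section are in Appendix~\ref{app:applications}.

\paragraph{Significance tests without mixing.}
To test whether an observed object $S_0$, such as a contingency table or a districting plan, was drawn from a given distribution, one can run a reversible sampler from $S_0$ and follow a score $f$. The tests of \citet{BC89} and \citet{CFP17} are valid whatever the mixing time. They are based on ranks, so $m$ steps cannot produce a $p$-value below $1/(m+1)$. Theorem~\ref{thm:main} gives a valid $p$-value from the Studentized displacement $T$, also with no assumption on mixing or on $f$. At a geometric horizon, $|T|=7$ gives a $p$-value below $10^{-9}$. If the score drifts steadily, then $|T|$ is of order $\sqrt m$ and the $p$-value is exponentially small in $m$. The same statistic tests detailed balance from one trajectory of an unknown chain, and by the PAC-Bayesian bound $\omega$ may be fitted to that trajectory.

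\paragraph{Trends under persistent noise.}
Suppose that we observe $y_k=\mu k+f(S_k)$, where $f$ and the hidden reversible chain are unknown. Student's interval for $\mu$, computed from the differences $y_k-y_{k-1}$ as if they were independent, has finite-sample coverage $1-e^{-x}$ with critical value $\sqrt{2x+O(\ln x)}$. The noise may be heavy-tailed and its correlation time may exceed the length of the sample.

\paragraph{Weighted importance sampling.}
\citet{KS19} bound the deviation of the weighted importance sampling (WIS) estimator from its mean through a proxy $\Vwis$, which depends only on the weights. We obtain the bound $t\sqrt{2\Vwis}$ and its PAC-Bayesian version, with no parameter to tune. This is useful in off-policy learning, where effective sample sizes differ widely between policies and no single $y$ suits all of them. The bias of the estimator is a separate matter, for which see \citet{KVGS21}.

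\subsection{Proof Ideas}
The method of mixtures integrates \eqref{eq:canonical} against a measure on $\lambda$. A Studentized bound calls for the scale-invariant measure $\diff\lambda/\lambda$. Its mass is infinite, because \eqref{eq:canonical} charges every scale equally. We prove the stronger inequality
\[
  \E\br{e^{\lambda A-\lambda^2B^2/2}\,e^{-bB^2}}\le\E\br{e^{-bB^2}},\qquad b\ge0 .
\]
After subtracting a common term from both sides, it charges the scale $\lambda$ only with, roughly, the probability that $B$ is of order $1/\lambda$. These charges have a finite integral.

For a reversible chain at a geometric horizon, both sides of this inequality are quadratic forms of resolvents. The factor $e^{\lambda A-\lambda^2B^2/2}$ adds an antisymmetric part to the transition operator and decreases its symmetric part, and neither change can increase the quadratic form. Comparing a resolvent with that of the symmetric part is a classical device for non-reversible processes \citep{KLO12}. Here it is applied to a tilted and killed reversible chain, at all scales at once.

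Cutting a path of fixed length at a random point reduces it to the geometric case, but halves the exponent. To keep the exponent we distinguish two cases. If one end of the path contributes little to $B^2$, a cut there costs almost nothing. If both ends contribute, each supplies a factor that is square-integrable over scales. A smoothing estimate for the tilted operator then removes the constraint on the total length.

\subsection{Additional Related Work}
For i.i.d.\ sums without symmetry, \citet{GGM97} proved that a stochastically bounded Student statistic is subgaussian. For martingales, \citet{PKL04} and \citet{HRMS21} reduce the logarithm in \eqref{eq:KS} to an iterated logarithm relative to a reference scale. The example above shows that it cannot be removed. Scale-invariant mixing measures were used by \citet{Lai76} for Gaussian data with unknown variance.

For reversible chains, the inequality $\E[(f(S_m)-f(S_0))^2]\le m\E[(f(S_1)-f(S_0))^2]$ is due to \citet{Ball92}. Gaussian tails in terms of a deterministic bound on the increments go back to \citet{Varopoulos85} and \citet{Carne85}. The forward-backward martingale decomposition of \citet{LZ88}, in the discrete form of \citet{NPSS06}, compares the displacement with martingales and thus gives moment bounds. These are the closest predecessors of \eqref{eq:intro_main}, but a reduction to general martingale inequalities cannot give a Studentized bound. The bound of \citet{SSZ20} on directed paths in tournaments treats, in our terms, the event that all increments are positive when the states are independent. \citet{BV26} extend the Efron-Stein inequality in expectation to exchangeable pairs.

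Other concentration and self-normalization results for dependent data rely on a spectral gap \citep{Paulin15}, on drift conditions \citep{Wintenberger17}, on mixing and moment conditions \citep{CSWX16}, or on regeneration \citep{BA26}. They apply to ergodic averages, for which some assumption of this kind is unavoidable. For recent work on Markov chain significance tests see \citet{BR26}. To our knowledge, no bound of the form \eqref{eq:intro_main} was previously known for general reversible chains, with any exponent.

\paragraph{Organization.}
Section~\ref{sec:concentration} proves the inequality for reversible chains and states the two Efron-Stein inequalities, whose proofs are in Appendix~\ref{app:es}. Section~\ref{sec:pacbayes} gives the PAC-Bayesian extensions. Appendix~\ref{app:applications} treats the applications, and Appendix~\ref{app:other} contains the smoothing estimate and the vector case.

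\section{Preliminaries}
The letter $C$ denotes a universal constant which may change between occurrences. All spaces are standard Borel, all functions are jointly measurable, and $0/0=0$. We write $\KL$ for relative entropy and use the Donsker-Varadhan inequality: for probability measures $p,p'$ and a function $g$ bounded from below,
\begin{equation}\label{eq:dv}
  \int g\diff p\le\KL(p\,\|\,p')+\ln\int e^g\diff p' .
\end{equation}
We also use $\cosh d\le e^{d^2/2}$ and, for $0<a<b$ and integers $k\ge1$, the identities
\begin{equation}\label{eq:integrals}
  \int_0^\infty\big(e^{-a\lambda^2}-e^{-b\lambda^2}\big)\frac{2\diff\lambda}{\lambda}=\ln\frac ba,
  \qquad
  \int_0^\infty\lambda^{2k}e^{-b\lambda^2}\frac{2\diff\lambda}{\lambda}=\frac{(k-1)!}{b^k}.
\end{equation}

Throughout, $S_0,S_1,\dots$ is a time-homogeneous Markov chain on $\sZ$ with kernel $P$ and $S_0\sim\sD$. It is \emph{stationary and reversible}, which means that $(S_0,S_1)$ and $(S_1,S_0)$ have the same law. A function $\omega:\sZ^2\to\R$ is \emph{antisymmetric} if $\omega(s,s')=-\omega(s',s)$, the main example being $\omega(s,s')=f(s')-f(s)$. Given such a function, define for $0\le j\le m$
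\[
  d_k=\omega(S_{k-1},S_k),\qquad A_{j,m}=\sum_{k=j+1}^m d_k,\qquad B_{j,m}=\Big(\sum_{k=j+1}^m d_k^2\Big)^{1/2},\qquad T_{j,m}=\frac{A_{j,m}}{B_{j,m}} .
\]
We omit the index $j$ when it is zero. By stationarity, $T_{j,m}$ has the law of $T_{m-j}$. By reversibility, $(d_1,\dots,d_m)$ has the law of $(-d_m,\dots,-d_1)$. We refer to this as \emph{time reversal}.

A \emph{geometric horizon} is a variable $N$, independent of the chain, with $\P(N=k)=(1-r)r^k$ for $k\ge0$ and some $r\in(0,1)$.

Norms and inner products are those of $L^2(\sD)$. For bounded $\phi:\R\to\R$ let
\[
  (P_\phi v)(s)=\int\phi(\omega(s,s'))\,v(s')\,P(s,\diff s').
\]
This operator has norm at most $\sup|\phi|$. By reversibility its adjoint is $P_{\phi(-\,\cdot)}$, and by the Markov property
\begin{equation}\label{eq:paths}
  (P_{\phi_1}\cdots P_{\phi_m}\one)(s)=\E[\phi_1(d_1)\cdots\phi_m(d_m)\mid S_0=s].
\end{equation}

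\section{Studentized Concentration Inequalities}\label{sec:concentration}
\begin{theorem}\label{thm:main}
Consider any stationary reversible Markov chain and any antisymmetric $\omega$. For every $m\ge1$ and $t\ge1$,
\begin{equation}\label{eq:fixed}
  \P(|T_m|\ge t)\le Ct^4e^{-t^2/2},\qquad \E\big[e^{T_m^2/8}\big]\le e .
\end{equation}
In addition, for every geometric horizon $N$ and $t\ge1$,
\begin{equation}\label{eq:geometric}
  \E[T_N^2]\le1,\qquad \E\big[e^{T_N^2/4}\big]\le\frac32,\qquad
  \P(|T_N|\ge t)\le e\Big(1+\frac t2\ln t\Big)e^{-t^2/2}.
\end{equation}
\end{theorem}
To recover symmetric i.i.d.\ sums, let the $S_k$ be independent and uniform on $\R/\mathbb Z$, and take $\omega(s,s')=h(s'-s)$ with $h$ odd. The $d_k$ are then i.i.d.\ and can have any symmetric law. By the central limit theorem, the exponent $t^2/2$ is optimal, and so is the constant in $\E[T_N^2]\le1$ (let $r\to1$).

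The hypotheses on the chain cannot be dropped. Let $\omega$ be the signed step on a cycle or a path. Then $|T_m|=\sqrt m$ for a deterministic rotation, which is not reversible. The same holds for the alternation of the two perfect matchings of an even cycle, which is not time-homogeneous. It holds with high probability for a very strongly biased birth-and-death chain started at its unlikely end, which is not stationary.

The theorem extends to vectors. The proof is in Appendix~\ref{app:other}.
\begin{cor}\label{cor:vector}
If $\omega$ takes values in a Euclidean space of any dimension, then for $m\ge1$ and $t\ge1$,
\[
  \P\pr{\Big|\sum_{k=1}^m d_k\Big|^2>t^2\sum_{k=1}^m|d_k|^2}\le Ct^4e^{-t^2/2}.
\]
\end{cor}

The proof of Theorem~\ref{thm:main} rests on a strengthening of \eqref{eq:canonical}. Call $(A,B)$ a \textbf{completely canonical pair} if $B\ge0$, $A=0$ on $\{B=0\}$, and
\begin{equation}\label{eq:complete}
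  \E\br{\exp\pr{\lambda A-\big(\tfrac{\lambda^2}{2}+b\big)B^2}}\le\E\br{\exp(-bB^2)}\qquad\text{for all }\lambda\in\R,\ b\ge0 .
\end{equation}

\begin{theorem}\label{thm:pair}
Let $(A,B)$ be a completely canonical pair and let $T=A/B$. For every $\rho\in(0,1)$,
\begin{equation}\label{eq:series}
  \sum_{k\ge1}\frac{\rho^k}{k}\,\frac{\E[T^{2k}]}{(2k-1)!!}\le\ln\frac1{1-\rho}.
\end{equation}
Moreover, $T$ satisfies the three bounds in \eqref{eq:geometric}.
\end{theorem}
A standard Gaussian variable gives equality in \eqref{eq:series} for every $\rho$. In view of Theorem~\ref{thm:pair}, the bounds \eqref{eq:geometric} follow from the next lemma.

\begin{lemma}\label{lem:resolvent}
Let $N$ be a geometric horizon, $\lambda\in\R$, $b\ge0$ and $a\ge\lambda^2/2+b$. Put
\[
  u(s)=\E\big[e^{\lambda A_N-aB_N^2}\,\big|\,S_0=s\big],\qquad w(s)=\E\big[e^{-bB_N^2}\,\big|\,S_0=s\big].
\]
Then $u\in L^2(\sD)$ and
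\begin{equation}\label{eq:resolvent}
  \|u-w\|^2\le\ip{\one,w}-\ip{\one,u}.
\end{equation}
In particular, $(A_N,B_N)$ is a completely canonical pair.
\end{lemma}
\begin{proof}
Let $M=P_\phi$ with $\phi(d)=e^{\lambda d-ad^2}$, and let $K=P_\psi$ with $\psi(d)=e^{-bd^2}$. Both operators are bounded and preserve nonnegativity, and $K$ is a self-adjoint contraction. Exchanging $S_0$ and $S_1$ shows that for $v\ge0$ in $L^2(\sD)$,
\begin{equation}\label{eq:sym}
  \ip{v,Mv}=\E\big[v(S_0)v(S_1)\cosh(\lambda d_1)e^{-ad_1^2}\big]\le\ip{v,Kv}\le\|v\|^2 .
\end{equation}
By \eqref{eq:paths}, $u$ is the increasing limit of $u_J=(1-r)\sum_{k\le J}r^kM^k\one$. We have $0\le u_J\le(1-r)\one+rMu_J$. Taking the inner product with $u_J$ and using \eqref{eq:sym} gives $\|u_J\|^2\le(1-r)\|u_J\|+r\|u_J\|^2$, so $\|u_J\|\le1$. Hence $u_J\to u$ in $L^2(\sD)$. The same applies to $w$, and therefore
\[
  (I-rM)u=(1-r)\one=(I-rK)w .
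\]
By \eqref{eq:sym} again, $\ip{u,(I-rK)u}\le\ip{u,(I-rM)u}=(1-r)\ip{\one,u}$. Since $K$ is a self-adjoint contraction,
\begin{align*}
  (1-r)\|u-w\|^2&\le\ip{u-w,(I-rK)(u-w)}\\
  &=\ip{u,(I-rK)u}-2(1-r)\ip{\one,u}+(1-r)\ip{\one,w}\\
  &\le(1-r)\big(\ip{\one,w}-\ip{\one,u}\big).
\end{align*}
This is \eqref{eq:resolvent}. It implies $\ip{\one,u}\le\ip{\one,w}$, which for $a=\lambda^2/2+b$ is \eqref{eq:complete}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pair}}
For $\lambda>0$, apply \eqref{eq:complete} at $\lambda$ and at $-\lambda$ with $b=(1-\rho)\lambda^2/(2\rho)$. Average the two inequalities and subtract $\E[e^{-\lambda^2B^2/(2\rho)}]$ from both sides. This gives
\[
  \E\br{(\cosh(\lambda A)-1)\,e^{-\lambda^2B^2/(2\rho)}}\le\E\br{e^{-(1-\rho)\lambda^2B^2/(2\rho)}-e^{-\lambda^2B^2/(2\rho)}}.
\]
Both integrands are nonnegative and vanish on $\{B=0\}$. Integrate against $2\diff\lambda/\lambda$, expand $\cosh$, and use Tonelli's theorem with \eqref{eq:integrals}:
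\[
  \sum_{k\ge1}\frac{(k-1)!\,(2\rho)^k}{(2k)!}\,\E[T^{2k}]\le\P(B>0)\ln\frac1{1-\rho}.
\]
Since $(2k)!=2^kk!\,(2k-1)!!$, this proves \eqref{eq:series}. Keeping only the first term, dividing by $\rho$ and letting $\rho\to0$ gives $\E[T^2]\le1$.

Now let $c_k=k\binom{2k}{k}4^{-k}$, so that $1/(2^kk!)=c_k/(k\,(2k-1)!!)$. Comparing the exponential series with \eqref{eq:series} term by term, for $0<s<\rho$ we get
\[
  \E\big[e^{sT^2/2}\big]\le1+\sup_{k\ge1}\big\{c_k(s/\rho)^k\big\}\,\ln\frac1{1-\rho}.
\]
We have $c_1=1/2$ and $c_{k+1}/c_k=(2k+1)/(2k)\le3/2$. For $s=1/2$ and $\rho=3/4$ the supremum is thus $1/3$, and $\E[e^{T^2/4}]\le1+\frac13\ln4<\frac32$.

The tail bound is trivial for $t=1$. For $t>1$ take $\rho=1-t^{-2}$ and $s=\rho^2\ge1-2t^{-2}$. Since $c_k\le\sqrt{k/\pi}$, the supremum is at most $\sup_k\sqrt{k/\pi}\,e^{-k/t^2}\le t/\sqrt{2\pi e}\le t/4$. Hence $\E[e^{sT^2/2}]\le1+\frac t2\ln t$, and Markov's inequality gives the last bound in \eqref{eq:geometric}. \qed

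\subsection{Proof of Theorem~\ref{thm:main}}
It remains to prove \eqref{eq:fixed}. We need the following smoothing estimate, which is proved in Appendix~\ref{app:other}.
\begin{lemma}\label{lem:smoothing}
Let $t\ge2$, $\lambda\in\R$ and $M=P_\phi$, where $\phi(d)=\exp(\lambda d-(\frac12+t^{-2})\lambda^2d^2)$. Then $\|M^k\|\le3$ and $\|M^{k+2}-M^k\|\le60t/k$ for all $k\ge1$.
\end{lemma}
Fix $m$, and let $N$ be a geometric horizon with $r=m/(m+1)$. For $0\le k\le m$ we have $\P(N=k)\ge1/(e(m+1))$. So every nonnegative sequence $(a_k)$ satisfies
\begin{equation}\label{eq:uniform}
  \frac1{m+1}\sum_{k=0}^m a_k\le e\sum_{k\ge0}\P(N=k)\,a_k .
\end{equation}

\paragraph{The exponential moment.}
For $0\le k\le m$ we have $A_m=T_kB_k+T_{k,m}B_{k,m}$, so $T_m^2\le T_k^2+T_{k,m}^2$ by Cauchy-Schwarz. Consequently $e^{T_m^2/8}\le\frac12(e^{T_k^2/4}+e^{T_{k,m}^2/4})$. Averaging over $k$ and using \eqref{eq:uniform} and \eqref{eq:geometric},
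\[
  \E\big[e^{T_m^2/8}\big]-1\le\frac1{m+1}\sum_{k=0}^m\E\big[e^{T_k^2/4}-1\big]\le e\,\E\big[e^{T_N^2/4}-1\big]\le\frac e2 .
\]
As $1+e/2<e$, the second bound in \eqref{eq:fixed} follows.

For the tail bound we may assume $t\ge2$, by enlarging $C$. We may also assume $m\ge8$, since for smaller $m$ it follows directly from \eqref{eq:uniform} and \eqref{eq:geometric}. Put $q=\lfloor m/8\rfloor\ge1$, so that $m+1\le8(q+1)$.

\paragraph{Paths with a quiet end.}
Let $F=\{|T_m|\ge t,\ B_q\le B_m/t^2\}$. On $F$, every $k\le q$ satisfies $t\le|T_k|/t^2+|T_{k,m}|$. So at least one of $|T_k|$ and $|T_{k,m}|$ is at least $t'=t-1/t$. Averaging the union bound over $k\in\{0,\dots,q\}$ and using \eqref{eq:uniform} and \eqref{eq:geometric},
\begin{equation}\label{eq:quiet}
  \P(F)\le\frac1{q+1}\sum_{k=0}^q\big(\P(|T_k|\ge t')+\P(|T_{m-k}|\ge t')\big)\le16e\,\P(|T_N|\ge t')\le Ct^2e^{-t^2/2}.
\end{equation}
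By time reversal, the event obtained by replacing $B_q$ with $B_{m-q,m}$ has the same probability. Using time reversal once more for the sign of $T_m$, we get
\begin{equation}\label{eq:split}
  \P(|T_m|\ge t)\le2\P(F)+2\P(G),\qquad G=\big\{T_m\ge t,\ \min(B_q,B_{m-q,m})>B_m/t^2\big\}.
\end{equation}

\paragraph{Paths with two active ends.}
Let $\mathcal J=\{q,q+2,\dots,3q\}$, a set with $q+1$ elements. For $\lambda>0$ define the nonnegative variable
\[
  Z_\lambda=e^{\lambda A_m-(\frac12+t^{-2})\lambda^2B_m^2}\cdot\frac1{(q+1)^2}\sum_{j,j'\in\mathcal J}\big(1-e^{-4t^2\lambda^2B_j^2}\big)\big(1-e^{-4t^2\lambda^2B_{m-j',m}^2}\big).
\]
Suppose that $G$ holds and that $z=\lambda B_m$ lies in $[t-1,t]$. The exponent in the first factor is at least $zt-z^2/2-1\ge(t^2-3)/2$. Since $z\ge t/2$, each bracket in the sum is at least $1-1/e$. These values of $\lambda$ have mass at least $1/t$ under $\diff\lambda/\lambda$. Therefore
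\begin{equation}\label{eq:mix}
  \P(G)\le Cte^{-t^2/2}\int_0^\infty\E[Z_\lambda]\,\frac{\diff\lambda}{\lambda}.
\end{equation}

We now express $\E[Z_\lambda]$ through operators. For $\lambda\in\R$, let $M_\lambda=P_\phi$ be as in Lemma~\ref{lem:smoothing}, and let $\tilde M_\lambda=P_{\tilde\phi}$ with $\tilde\phi(d)=\phi(d)e^{-4t^2\lambda^2d^2}$. Their adjoints are $M_{-\lambda}$ and $\tilde M_{-\lambda}$. Put
\[
  h_j^\lambda=(M_\lambda^j-\tilde M_\lambda^j)\one\ge0,\qquad g_\lambda=\frac1{q+1}\sum_{j\in\mathcal J}M_\lambda^{4q-j}h_j^\lambda .
\]
For $j,j'\in\mathcal J$, the first $j$ steps and the last $j'$ steps are disjoint. Hence \eqref{eq:paths} gives
\begin{equation}\label{eq:factor}
  \E[Z_\lambda]=\frac1{(q+1)^2}\sum_{j,j'\in\mathcal J}\ip{h_j^{-\lambda},M_\lambda^{m-j-j'}h_{j'}^\lambda}
  =\ip{g_{-\lambda},M_\lambda^{m-8q}g_\lambda}\le3\,\|g_{-\lambda}\|\,\|g_\lambda\| .
\end{equation}

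Fix $\lambda\in\R$, and let $H_i=\sum_{l=0}^ih^\lambda_{q+2l}$ for $0\le i\le q$. Summation by parts gives
\[
  (q+1)g_\lambda=M_\lambda^qH_q+\sum_{i=0}^{q-1}\big(M_\lambda^{3q-2i}-M_\lambda^{3q-2i-2}\big)H_i .
\]
All the exponents are at least $q$, and $0\le H_i\le H_q$ pointwise. So Lemma~\ref{lem:smoothing} yields $(q+1)\|g_\lambda\|\le(3+60t)\|H_q\|$. Define
\[
  u=\sum_{k\ge0}\P(N=k)M_\lambda^k\one,\qquad\tilde u=\sum_{k\ge0}\P(N=k)\tilde M_\lambda^k\one .
\]
Applying \eqref{eq:uniform} pointwise to $a_k=h_k^\lambda$ gives $0\le H_q\le8e(q+1)(u-\tilde u)$. Thus
\begin{equation}\label{eq:g}
  \|g_\lambda\|\le Ct\,\|u-\tilde u\| .
\end{equation}

Lemma~\ref{lem:resolvent} applies to both $u$ and $\tilde u$ with the same $b=\lambda^2/t^2$, and hence with the same $w$. By time reversal and $\frac12+t^{-2}+4t^2\le5t^2$,
\[
  \ip{\one,u}\ge\ip{\one,\tilde u}\ge\E\big[\cosh(\lambda A_N)e^{-5t^2\lambda^2B_N^2}\big]\ge\E\big[e^{-5t^2\lambda^2B_N^2}\big].
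\]
By \eqref{eq:resolvent}, both $\|u-w\|^2$ and $\|\tilde u-w\|^2$ are therefore at most
\[
  \delta(\lambda)=\E\big[e^{-\lambda^2B_N^2/t^2}-e^{-5t^2\lambda^2B_N^2}\big].
\]
So $\|u-\tilde u\|^2\le4\delta(\lambda)$. Since $\delta$ is even, \eqref{eq:factor} and \eqref{eq:g} give $\E[Z_\lambda]\le Ct^2\delta(\lambda)$. By \eqref{eq:integrals}, $\int_0^\infty\delta(\lambda)\diff\lambda/\lambda\le\frac12\ln(5t^4)$. Inserting this in \eqref{eq:mix},
\[
  \P(G)\le Ct^3\ln(5t^4)\,e^{-t^2/2}.
\]
Together with \eqref{eq:quiet} and \eqref{eq:split}, this proves the first bound in \eqref{eq:fixed}. \qed

\subsection{Studentized Efron-Stein Inequalities}
We return to a single sample $S\sim\sD$. Say that a kernel $P$, reversible with respect to $\sD$, \emph{contracts entropy in $\tau$ steps} if
\begin{equation}\label{eq:contraction}
  \KL(QP^\tau\,\|\,\sD)\le\tfrac14\KL(Q\,\|\,\sD)\qquad\text{for all probability measures }Q\text{ on }\sZ .
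\end{equation}
Let $\sD$ be a product of $n$ measures and let $P$ resample a uniformly chosen coordinate. By convexity and Han's inequality for relative entropies \citep[Chap.~4]{BLM13}, one step multiplies relative entropy by at most $1-1/n$, so $\tau=2n$ suffices. One can also take $\tau=O(n)$ for the Glauber dynamics of bounded-degree spin systems at high temperature \citep{CLV21}, and $\tau$ equal to twice the rank for the bases-exchange walk of a matroid \citep{CGM21}.

Run the chain from $S_0=S$, and define
\[
  \Gamma=\sum_{j\ge0}2^{-j}\sum_{k=j\tau+1}^{(j+1)\tau}\big(f(S_k)-f(S_{k-1})\big)^2,\qquad
  \bar V(s)=\inf\big\{v\ge0:\P(\Gamma\le v\mid S_0=s)\ge0.9\big\}.
\]
Markov's inequality gives $\bar V(S)\le10\,\E[\Gamma\mid S]$, a proxy of the same kind as \eqref{eq:V}. However, $\bar V(S)$ is finite much more generally. By the Borel-Cantelli lemma it suffices that $\E[\ln(1+|f(S)|)]<\infty$. We write $\Med f$ for the smallest median of $f(S)$.

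\begin{theorem}\label{thm:dependent}
Assume \eqref{eq:contraction}. For every $f:\sZ\to\R$ and $x\ge1$, with probability at least $1-2e^{-x}$,
\[
  |f(S)-\Med f|\le27\sqrt{x\,\bar V(S)} .
\]
\end{theorem}

The proxy \eqref{eq:V} resamples the coordinates in a fixed order, which is not a time-homogeneous chain. For this proxy we argue differently, by showing that the range of scales that matters is bounded in terms of $t$ alone.

\begin{theorem}\label{thm:independent}
Let $S$ have independent coordinates, let $\E[f(S)^2]<\infty$, and let $V$ be given by \eqref{eq:V}. For every $t\ge1$,
\[
  \P\pr{\Var f(S)>t^2V}\le5e^{-t^2/8},\qquad \P\pr{|\Delta|>t\sqrt V}\le17t^3e^{-t^2/2}.
\]
\end{theorem}

\section{PAC-Bayesian Bounds}\label{sec:pacbayes}
Let the functions $\omega_\theta$ or $f_\theta$ be indexed by $\theta\in\Theta$, and attach the subscript $\theta$ to all derived quantities. Fix a prior $p^0$ on $\Theta$ which does not depend on the data. For a probability measure $p$ on $\Theta$ and $x\ge0$, write $L_x(p)=\KL(p\,\|\,p^0)+x$.

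\begin{theorem}\label{thm:pacbayes}
Let $U_\theta=T_{\theta,m}$ in the setting of Theorem~\ref{thm:main}, or $U_\theta=\Delta_\theta/\sqrt{V_\theta}$ in the setting of Theorem~\ref{thm:independent}. For any $x\ge0$, with probability at least $1-e^{-x}$, simultaneously for all $p$,
\begin{equation}\label{eq:pb1}
  \int U_\theta^2\,p(\diff\theta)\le2L_x(p)+8\ln(1+L_x(p))+C .
\end{equation}
In the setting of Theorem~\ref{thm:dependent}, with probability at least $1-e^{-x}$, simultaneously for all $p$,
\begin{equation}\label{eq:pb2}
  \int\frac{(f_\theta(S)-\Med f_\theta)^2}{\bar V_\theta(S)}\,p(\diff\theta)\le C(1+L_x(p)).
\end{equation}
\end{theorem}
\begin{proof}
In both cases of \eqref{eq:pb1} we have $\P(|U_\theta|>t)\le Ct^4e^{-t^2/2}$ for $t\ge1$. Let $\Phi(t)=e^{t^2/2}(1+t^2)^{-4}$. Since $\Phi'(t)\le t\Phi(t)$ for $t\ge0$,
\[
  \E[\Phi(|U_\theta|)]\le1+\int_0^\infty t\,\Phi(t)\,\P(|U_\theta|>t)\diff t\le C .
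\]
By Tonelli's theorem and Markov's inequality, $\int\Phi(|U_\theta|)\,p^0(\diff\theta)\le Ce^x$ with probability at least $1-e^{-x}$. On this event, \eqref{eq:dv} gives, for every $p$,
\[
  \int\Big(\tfrac12U_\theta^2-4\ln(1+U_\theta^2)\Big)p(\diff\theta)\le L_x(p)+C .
\]
Assume $L_x(p)<\infty$ and put $a=\int U_\theta^2\,p(\diff\theta)$. The integrand is at least $U_\theta^2/4-C$, so $a\le4L_x(p)+C$. Jensen's inequality then gives $a\le2L_x(p)+8\ln(1+a)+C$. Substituting the first bound on $a$ into the logarithm proves \eqref{eq:pb1}.

For \eqref{eq:pb2}, let $Y_\theta$ be its integrand divided by $27^2$. Theorem~\ref{thm:dependent} gives $\P(Y_\theta>z)\le2e^{-z}$ for $z\ge1$, so $\E[e^{Y_\theta/2}]\le e^{1/2}+2e^{-1/2}<3$. We conclude as before, applying \eqref{eq:dv} to $Y_\theta/2$.
\end{proof}

\appendix
\section{Proofs for Studentized Efron-Stein inequalities}\label{app:es}
\begin{proof}[Proof of Theorem~\ref{thm:dependent}]
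Let $E=\{s:f(s)-\Med f>27\sqrt{x\bar V(s)}\}$. We show that $\sD(E)\le e^{-x}$. The lower tail is treated in the same way.

Suppose that $\sD(E)>e^{-x}$, and let $Q=\sD(\cdot\mid E)$. Then $\KL(Q\,\|\,\sD)\le x$. Write $\P_Q$ and $\E_Q$ for the chain started from $Q$. Take $\omega(s,s')=f(s')-f(s)$, and abbreviate $T_{(j)}=T_{j\tau,(j+1)\tau}$ and $B_{(j)}=B_{j\tau,(j+1)\tau}$.

The chain started from $Q$ and the stationary chain have the same kernel. So the relative entropy between their laws of $(S_{j\tau},\dots,S_{(j+1)\tau})$ equals $\KL(QP^{j\tau}\,\|\,\sD)$, which is at most $4^{-j}x$ by \eqref{eq:contraction}. Combining \eqref{eq:dv} with the second bound in \eqref{eq:fixed},
\[
  \E_Q[T_{(j)}^2]\le8(4^{-j}x+1).
\]
Let $J$ be the least integer with $4^J\ge50x$. Then $2^J<2\sqrt{50x}\le15x$, and
\[
  \E_Q\Big[\sum_{j<J}2^jT_{(j)}^2\Big]\le8(2x+2^J)\le136x .
\]
By Pinsker's inequality, $QP^{J\tau}$ is within $0.1$ of $\sD$ in total variation. Using this, Markov's inequality and the definition of $\bar V$, respectively, we obtain
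\[
  \P_Q\big(f(S_{J\tau})\le\Med f\big)\ge0.4,\qquad
  \P_Q\Big(\sum_{j<J}2^jT_{(j)}^2\le680x\Big)\ge0.8,\qquad
  \P_Q\big(\Gamma\le\bar V(S_0)\big)\ge0.9 .
\]
The three events occur together with probability at least $0.1$. When they do, Cauchy-Schwarz gives
\[
  f(S_0)-\Med f\le f(S_0)-f(S_{J\tau})\le\sum_{j<J}|T_{(j)}|B_{(j)}\le\Big(\Gamma\sum_{j<J}2^jT_{(j)}^2\Big)^{1/2}\le\sqrt{680\,x\,\bar V(S_0)} .
\]
Since $680<27^2$, this contradicts $\P_Q(S_0\in E)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:independent}]
If $\Var f(S)=0$ there is nothing to prove, so we normalize $\Var f(S)=1$. Let $\E_k$ and $\Var_k$ denote expectation and variance given $X_1,\dots,X_k$, and let $V_k$ be the $k$th summand in \eqref{eq:V}. We use Lemma~1 of \citet{KS19}, which states that $(\Delta,\sqrt V)$ satisfies \eqref{eq:canonical}.

\emph{First bound.} Let $R_k=(\E_k[\Delta^2])^{1/2}$, so that $R_0=1$ and $R_n=|\Delta|$. Let $R_k'$ be $R_k$ with $X_k'$ in place of $X_k$, and put $D_k=R_k-\E_{k-1}[R_k]=\E_k[R_k-R_k']$. The triangle inequality in $L^2$ of the variables $X_{k+1},\dots,X_n$ gives
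\[
  (R_k-R_k')^2\le\E\big[(f(S)-f(S^{(k)}))^2\,\big|\,X_1,\dots,X_k,X_k'\big].
\]
Consequently,
\begin{equation}\label{eq:Rk}
  D_k^2+\Var_{k-1}(R_k)=\E_k[(R_k-R_k')^2]\le V_k .
\end{equation}
Given $X_1,\dots,X_{k-1}$, the variable $\xi=R_k-R_k'$ is symmetric. As in the proof of the cited lemma, Jensen's inequality for $\E_k$ and \eqref{eq:Rk} give
\[
  \E_{k-1}\big[e^{-\lambda D_k-\lambda^2V_k/2}\big]\le\E_{k-1}\big[e^{-\lambda\xi-\lambda^2\xi^2/2}\big]=\E_{k-1}\big[\cosh(\lambda\xi)e^{-\lambda^2\xi^2/2}\big]\le1 .
\]
So $Y_k=\exp\sum_{j\le k}(-\lambda D_j-\lambda^2V_j/2)$ is a nonnegative supermartingale with $Y_0=1$. Moreover, $\E_{k-1}[R_k^2]=R_{k-1}^2$, so whenever $R_{k-1}>0$,
\[
  R_{k-1}-\E_{k-1}[R_k]=\frac{\Var_{k-1}(R_k)}{R_{k-1}+\E_{k-1}[R_k]}\le\frac{V_k}{R_{k-1}} .
\]
Take $\lambda=t^2/2$. On the event $\{V\le t^{-2},\ |\Delta|\le\frac12\}$, let $k$ be the first index with $R_k\le\frac12$. Then
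\[
  \tfrac12\le R_0-R_k\le-\sum_{j\le k}D_j+2t^{-2},
\]
and hence $\ln Y_k\ge t^2/4-1-t^2/8$. By the maximal inequality for nonnegative supermartingales, this event has probability at most $e^{1-t^2/8}$. On the event $\{V\le t^{-2},\ |\Delta|>\frac12\}$ we have $\lambda|\Delta|-\lambda^2V/2\ge t^2/8$, so by \eqref{eq:canonical} its probability is at most $2e^{-t^2/8}$. Since $e+2<5$, the first bound follows.

\emph{Second bound.} By the first bound at $2t$ and Chebyshev's inequality, the event
\[
  E=\Big\{|\Delta|>t\sqrt V,\ \ \frac1{2t}\le\sqrt V\le\frac{e^{t^2/4}}t\Big\}
\]
satisfies $\P(|\Delta|>t\sqrt V)\le6e^{-t^2/2}+\P(E)$. On $E$, every $\lambda$ with $\lambda\sqrt V\in[t,t+1]$ lies in the deterministic interval $\mathcal I=[t^2e^{-t^2/4},4t^2]$ and satisfies $\lambda|\Delta|-\lambda^2V/2\ge(t^2-1)/2$. These values of $\lambda$ have mass at least $1/(2t)$ under $\diff\lambda/\lambda$. By \eqref{eq:canonical},
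\[
  \frac{e^{(t^2-1)/2}}{2t}\,\P(E)\le\int_{\mathcal I}\E\big[e^{\lambda|\Delta|-\lambda^2V/2}\big]\frac{\diff\lambda}\lambda\le2\Big(\frac{t^2}4+\ln4\Big).
\]
Thus $\P(E)\le\sqrt e\,t(t^2+4\ln4)e^{-t^2/2}\le11t^3e^{-t^2/2}$, which proves the second bound.
\end{proof}

\section{Proofs for applications}\label{app:applications}
\subsection{Significance Tests without Mixing}
\begin{cor}
Let $N$ be a geometric horizon, let $\hat t=\max(|T_N|,1)$, and let $\hat p=e(1+\frac{\hat t}2\ln\hat t)\,e^{-\hat t^2/2}$. If the chain is stationary and reversible, then $\P(\hat p\le\alpha)\le\alpha$ for all $\alpha\in(0,1)$.
\end{cor}
\begin{proof}
Let $\Psi(t)=\P(|T_N|\ge t)$. If $|T_N|\ge1$, then $\hat p\ge\Psi(|T_N|)$ by \eqref{eq:geometric}. Otherwise $\hat p=\sqrt e>1$. Finally, $\P(\Psi(|T_N|)\le\alpha)\le\alpha$, as for the survival function of any real random variable.
\end{proof}
If the trajectory satisfies $|A_N|\ge cN\max_{k\le N}|d_k|>0$ for some $c>0$, then $|T_N|\ge c\sqrt N$, so $\hat p$ is exponentially small in $N$. The power of the test comes from such a drift, so it complements the rank tests and does not dominate them.

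\subsection{Trends under Persistent Noise}
Suppose that we observe $z_k=\mu+d_k$ for $1\le k\le m$. This includes $z_k=y_k-y_{k-1}$ with $y_k=\mu k+f(S_k)$. Let $\hat\mu=\frac1m\sum_kz_k$ and $\hat s^2=\frac1m\sum_k(z_k-\hat\mu)^2$.
\begin{cor}
For $1\le t<\sqrt m$, with probability at least $1-Ct^4e^{-t^2/2}$ we have $|\hat\mu-\mu|\le t\hat s/\sqrt{m-t^2}$.
\end{cor}
\begin{proof}
Here $A_m=m(\hat\mu-\mu)$ and $B_m^2=m\hat s^2+m(\hat\mu-\mu)^2$. The claimed inequality is a rearrangement of $A_m^2\le t^2B_m^2$, so Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Weighted Importance Sampling}
Let $n\ge2$, and let $X_1,\dots,X_n$ be independent. For each policy $\theta$, suppose that $X_k$ determines a weight $W_{\theta,k}>0$ and a reward $r_k\in[0,1]$. Let $W'_{\theta,k}$ be the weight determined by $X_k'$. Following \citet{KS19}, put
\[
  \hat v_\theta=\frac{\sum_kW_{\theta,k}r_k}{\sum_kW_{\theta,k}},\qquad
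  \tilde W_{\theta,k}=\frac{W_{\theta,k}}{\sum_jW_{\theta,j}},\qquad
  \tilde U_{\theta,k}=\frac{W'_{\theta,k}}{W'_{\theta,k}+\sum_{j\ne k}W_{\theta,j}},
\]
and $\Vwis_\theta=\sum_k\E[\tilde W_{\theta,k}^2+\tilde U_{\theta,k}^2\mid W_{\theta,1},\dots,W_{\theta,k}]$.
\begin{cor}
For fixed $\theta$ and $t\ge1$, we have $|\hat v_\theta-\E[\hat v_\theta]|\le t\sqrt{2\Vwis_\theta}$ with probability at least $1-17t^3e^{-t^2/2}$. For $x\ge0$, with probability at least $1-e^{-x}$, simultaneously for all $p$,
\[
  \int|\hat v_\theta-\E[\hat v_\theta]|\,p(\diff\theta)\le\sqrt{2\big(2L_x(p)+8\ln(1+L_x(p))+C\big)\int\Vwis_\theta\,p(\diff\theta)} .
\]
\end{cor}
\begin{proof}
We use the remove-one identity of \citet{KS19}. If $\hat v_{\theta,-k}\in[0,1]$ is the estimator computed without $X_k$, then $\hat v_\theta-\hat v_{\theta,-k}=\tilde W_{\theta,k}(r_k-\hat v_{\theta,-k})$. Hence replacing $X_k$ by $X_k'$ changes $\hat v_\theta$ by at most $\tilde W_{\theta,k}+\tilde U_{\theta,k}$, and $V_\theta\le2\Vwis_\theta$. The first claim now follows from Theorem~\ref{thm:independent}. The second follows from \eqref{eq:pb1} and Cauchy-Schwarz.
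\end{proof}

\section{Other Proofs}\label{app:other}
\begin{proof}[Proof of Lemma~\ref{lem:smoothing}]
We locate the numerical range of $M$ and deduce bounds on its powers, a strategy used by \citet{DD99}. The theorem of \citet{CP17} states that for a bounded operator $M$ on a complex Hilbert space and any polynomial $g$,
\[
  \|g(M)\|\le(1+\sqrt2)\sup\big\{|g(\ip{v,Mv})|:\|v\|=1\big\}.
\]
Replacing $\omega$ by $\lambda\omega$, we may assume $\lambda=1$. Let $\beta=1/(10t)\le1/20$, and consider the set
\[
  \Lambda=\{z\in\mathbb C:|z|^2+2\beta|\Imag z|\le1\}.
\]
It is compact and convex and contains $0$. We claim that $\ip{v,Mv}\in\Lambda$ for every complex $v$ with $\|v\|=1$.

Write $d=d_1$ and $\overline{v(S_0)}v(S_1)=Re^{i\varphi}$ with $R\ge0$. By Cauchy-Schwarz, $\E[R]\le1$. Exchanging $S_0$ and $S_1$ conjugates this product and changes the sign of $d$. Hence
\[
  \ip{v,Mv}=\E[R\zeta],\qquad\zeta=\eta\cosh(d+i\varphi),\qquad\eta=e^{-(\frac12+t^{-2})d^2}.
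\]
It therefore suffices to show that $\zeta\in\Lambda$. With $y=\eta|\sin\varphi|$,
\[
  |\zeta|^2+2\beta|\Imag\zeta|=\eta^2\cosh^2d-y^2+2\beta y|\sinh d| .
\]
If $|d|\le1$, maximizing over $y$ bounds this by
\[
  e^{-2d^2/t^2}+\beta^2\sinh^2d\le1-d^2/t^2+2\beta^2d^2\le1 .
\]
If $|d|\ge1$, we use that $e^{-d^2/2}\cosh d$ decreases in $|d|$. This gives $\eta^2\cosh^2d\le e^{-1}\cosh^21<0.9$, while $2\beta y|\sinh d|\le2\beta\eta\cosh d\le0.1$. The claim follows.

For $z\in\Lambda$ we have $|z|\le1$, so $\|M^k\|\le1+\sqrt2<3$. We also have
\[
  |1-z^2|=\sqrt{(1-|z|^2)^2+4(\Imag z)^2}\le(1+1/\beta)(1-|z|^2),\qquad |z|^k(1-|z|^2)\le2/k .
\]
Thus $\|M^{k+2}-M^k\|\le2(1+\sqrt2)(1+10t)/k\le60t/k$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:vector}]
Let $\gamma$ be a standard Gaussian vector independent of the chain, and let $T_m^\gamma$ be the ratio associated with the scalar function $\gamma^\top\omega$. Conditioning on $\gamma$, Theorem~\ref{thm:main} gives $\P(|T_m^\gamma|\ge t)\le Ct^4e^{-t^2/2}$.

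Now fix a trajectory in the event of the corollary. Let $a$ be the unit vector in the direction of $\sum_kd_k$, and let $\Sigma=\sum_kd_kd_k^\top/\sum_k|d_k|^2$. Almost surely in $\gamma$, the inequality $\gamma^\top(aa^\top-\Sigma)\gamma\ge0$ implies $|T_m^\gamma|\ge t$. The matrix $aa^\top-\Sigma$ has trace zero and at most one positive eigenvalue. So either it vanishes, or in a suitable orthonormal basis its quadratic form is a positive multiple of $\gamma_1^2-\sum_{i\ge2}\alpha_i\gamma_i^2$, where $\alpha_i\ge0$ and $\sum_i\alpha_i=1$. The function $y\mapsto\P(\gamma_1^2\ge y)$ is convex on $[0,\infty)$. By Jensen's inequality, the form is therefore nonnegative with probability at least $\P(\gamma_1^2\ge1)>0.3$. Hence the event of the corollary has probability at most $\P(|T_m^\gamma|\ge t)/0.3$.
\end{proof}

\end{document}
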